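# A direct proof of PLS-completeness for the $p$-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Alekseeva, Kochetov and Plyasunov that the $p$-median problem with the Fiduccia–Mattheyses neighborhood $FM_1$ is PLS-complete. The reduction starts from the definition of PLS and assumes no other completeness result. It combines Krentel's two-circuit construction with a $p$-median instance on which an $FM_1$ step is a step of steepest descent for a given polynomial. Small additions make the reduction tight for $Swap$, $LK_1$ and $FM_1$, and for $LK$ and $FM$ with chains of fixed length.

**Keywords:** $p$-median problem, local search, PLS-completeness, pseudo-Boolean functions.

## 1 Introduction

An instance of the $p$-median problem consists of a set $I$ of $n$ facilities, a set $J$ of customers, nonnegative integer costs $g_{ij}$, and a number $p$. A solution opens a set $S\subset I$ of $p$ facilities and pays

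$$F(S)=\sum_{j\in J}\min_{i\in S}g_{ij}.$$

Alekseeva, Kochetov and Plyasunov [1, 2] showed that finding a local minimum of $F$ is PLS-complete even for the one-element neighborhood $FM_1$, and hence for every stronger neighborhood that keeps the problem in PLS. Their proof starts from graph partitioning with the same neighborhood. The hardness of that problem rests on the reductions of Schäffer and Yannakakis [11], which pass through Max-Cut and go back to the circuit problem of Johnson, Papadimitriou and Yannakakis [8].

We replace this chain by two short lemmas. The only outside fact we use is that a polynomial-time algorithm can be converted, in polynomial time, into a Boolean circuit.

Lemma 1 turns any problem in PLS into local minimization of a polynomial of degree four. This construction is due to Krentel [9]. We follow the account of Scheder and Tantow [12, Section 4.1] and write the objective as a single binary number.

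Lemma 2 passes from the polynomial to the $p$-median problem. Two of its ingredients are known. Representing a variable by a pair of elements is standard for swap neighborhoods [5, 6], and the link between facility location and pseudo-Boolean polynomials is classical [3]. They do not suffice for $FM_1$, which decides what to close before it sees what will be opened. Our addition is to give the value $1/2$ to a variable whose two facilities are closed. The cost after a removal is then, up to a constant, the average of the costs before and after the flip, so the best removal begins the best flip. The closest idea we know is that of Neoh and Teh [10], who prescribe the scores of committees with one empty slot in a reduction from Max-Cut for the swap neighborhood.

Section 2 gives the definitions, and Section 3 contains the whole proof of PLS-completeness. Section 4 is not needed for that proof. It makes the reduction tight and recovers the results of [1] on the worst case of local descent, with the chain length of $LK$ and $FM$ fixed.

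## 2 Neighborhoods

A *swap* replaces one facility of $S$ by one facility of $I\setminus S$. We consider the following neighborhoods from [1].

- $Swap(S)$ contains the results of all swaps, and $LK_1(S)$ contains only the result of a best swap.
- $FM_1(S)$ contains the result of one swap, chosen in two stages as in [7]. First remove a facility $i\in S$ that minimizes $F(S\setminus\{i\})$. Then insert a facility of $I\setminus S$ that minimizes the resulting cost.
- $LK(S)$ and $FM(S)$ contain the $k$ solutions of the chain obtained by repeating the $LK_1$ step, respectively the $FM_1$ step, $k\le n-p$ times. A facility removed during the chain may not be inserted again.

Ties are broken by any polynomial-time rule. With each of these neighborhoods the $p$-median problem belongs to PLS. A neighborhood $N$ is *stronger* than $FM_1$ if every $N$-local minimum is an $FM_1$-local minimum. All five neighborhoods have this property.

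We recall the class PLS [8]. The feasible solutions of an instance are binary strings of a common polynomial length $\ell$. Polynomial-time algorithms produce an initial solution $x^0$, test feasibility and compute the integer cost, and return a better neighbor if there is one. We may assume that the cost is minimized. A *PLS-reduction* consists of a polynomial-time map of instances and a polynomial-time map $\psi$ of solutions in the opposite direction, which sends local minima to local minima.

For a Boolean vector $z$, let $z^t$ be $z$ with coordinate $t$ flipped. We call $z$ a *flip minimum* of a function $f$ if $f(z)\le f(z^t)$ for all $t$.

## 3 PLS-completeness

**Theorem 1.** *Finding an $FM_1$-local minimum of a $p$-median instance is PLS-complete.*

**Lemma 1** (after Krentel). *Given an instance of a problem in PLS, one can compute in polynomial time a multilinear polynomial $f$, of degree at most four and with integer coefficients, such that a local minimum of the instance can be read from any flip minimum of $f$.*

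*Proof.* Shift the costs $c(x)$ of feasible solutions into the range $0,\dots,2^r-2$, where $r$ is polynomial. Let $s(x)$ be the better neighbor returned for $x$, and let $s(x)=x$ if $x$ is a local minimum. For infeasible $x\in\{0,1\}^\ell$ put $c(x)=2^r-1$ and $s(x)=x^0$. Then

$$c(s(x))<c(x)\quad\text{unless $x$ is a local minimum.}\tag{1}$$

Build a circuit that computes $s(x)$ and the $r$ binary digits of $c(x)$. Number its wires $1,\dots,w$ so that the first $\ell$ are the inputs and each later wire is a gate depending on at most two earlier wires.

For an arbitrary assignment $u\in\{0,1\}^w$ to the wires, let $x[u]$, $s[u]$ and $c[u]$ be the strings on the input wires and on the two groups of output wires. Let $e[u]=(e_{\ell+1},\dots,e_w)$, where $e_t=1$ if $u_t$ differs from the result of applying gate $t$ to its arguments in $u$, and $e_t=0$ otherwise. If $e[u]=0$, then $u$ is the correct evaluation of the circuit at $x[u]$. Flipping a gate $u_t$ toggles $e_t$ and changes no earlier digit of $e[u]$.

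For two assignments $u,v$, let $h(u,v)$ be the integer whose binary digits, starting with the most significant, form the four blocks

$$e[u]\ \big|\ c[u]\ \big|\ s[u]\oplus x[v]\ \big|\ e[v].$$

With one more Boolean variable $b$, put

$$f(b,u,v)=(1-b)\,h(u,v)+b\,h(v,u).$$

Each digit depends on at most three variables. So $f$ can be written, in polynomial time, as an integer multilinear polynomial of degree at most four.

Let $(b,u,v)$ be a flip minimum. By symmetry assume $b=0$, and put $x=x[u]$. No flip can turn a digit 1 of $h(u,v)$ into 0 while preserving all digits to its left. We apply this three times.

1. Flipping a wrong gate of $u$ would do so in the first block. Hence $e[u]=0$, $c[u]=c(x)$ and $s[u]=s(x)$.
2. Flipping an input of $v$ that disagrees with $s(x)$ would do so in the third block. Hence $x[v]=s(x)$.
3. Flipping a wrong gate of $v$ would do so in the fourth block. Hence $e[v]=0$ and $c[v]=c(s(x))$.

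Thus $h(u,v)$ begins with $0\,|\,c(x)$, and $h(v,u)$ begins with $0\,|\,c(s(x))$. Flipping $b$ does not decrease $f$, so $c(s(x))\ge c(x)$. By (1), $x$ is a local minimum. $\square$

For $q\ge2$ Boolean variables we take $I=\{1,\dots,q\}\times\{0,1\}$ and $p=q$. The facilities $(t,0)$ and $(t,1)$ form *pair* $t$. A vector $z\in\{0,1\}^q$ is represented by the solution $S_z=\{(t,z_t):1\le t\le q\}$.

**Lemma 2.** *Given an integer multilinear polynomial $f(z_1,\dots,z_q)$ of degree at most four, one can compute in polynomial time a $p$-median instance whose $FM_1$-local minima, under any tie-breaking, are exactly the sets $S_z$ with $z$ a flip minimum of $f$.*

*Proof.* For any $S\subset I$, put $y_i=0$ if $i\in S$ and $y_i=1$ otherwise. Define

$$d(S)=\sum_{t}y_{t0}\,y_{t1},\qquad \zeta_t(S)=\frac{1+y_{t0}-y_{t1}}2,\qquad P(S)=M\,d(S)+f(\zeta(S)).$$

Here $d(S)$ counts the pairs that are empty in $S$, and $\zeta(S_z)=z$. An empty or full pair has $\zeta_t=1/2$. Take $M=2A+1$, where $A$ is the sum of the absolute values of the coefficients of $f$. Since $|f|\le A$ on $[0,1]^q$, a set with smaller $d$ always has smaller $P$.

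*The customers.* The function $P$ is a multilinear polynomial of degree at most four in $y$, say $P=\sum_{|T|\le4}a_T\prod_{i\in T}y_i$. Let $K=\max_T|a_T|$. Create one customer for every $T\subset I$ with $1\le|T|\le4$, including those with $a_T=0$, and put

$$g_{iT}=0\ \text{ for } i\in T,\qquad g_{iT}=a_T+K\ge0\ \text{ for } i\notin T.$$

For nonempty $S$, customer $T$ pays $(a_T+K)\prod_{i\in T}y_i$. Therefore

$$F(S)=P(S)-a_\emptyset+K\sum_{j=1}^4\binom{n-|S|}{j}.$$

So $F$ and $P$ order sets of equal size in the same way. Each stage of $FM_1$ compares only sets of equal size, and we may work with $P$. Multiplying all costs by 16 makes them integers.

*Solutions with an empty pair.* If $|S|=q$ and $d(S)>0$, then some pair is full. A removal from a full pair preserves $d$, and any other removal increases it. So the first stage preserves $d$. The second stage can fill an empty pair, so it decreases $d$. Hence $S$ is not a local minimum.

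*The remaining solutions.* These are the sets $S_z$. Removing $(t,z_t)$ empties pair $t$ and moves $\zeta_t$ to $1/2$. Since $f$ is affine in each variable,

$$P\big(S_z\setminus\{(t,z_t)\}\big)=M+\frac{f(z)+f(z^t)}2.\tag{2}$$

So the first stage selects a $t$ that minimizes $f(z^t)$. The second stage inserts $(t,1-z_t)$, the only candidate that restores $d=0$. The neighbor is $S_{z^t}$, and it is better than $S_z$ exactly when $\min_t f(z^t)<f(z)$. $\square$

*Proof of Theorem 1.* The problem is in PLS. Given an instance of any problem in PLS, apply Lemma 1 and then Lemma 2. For $S=S_{(b,u,v)}$, let $\psi(S)$ be $x[u]$ if $b=0$ and $x[v]$ if $b=1$, provided this string is feasible. In all other cases let $\psi(S)=x^0$. By the two lemmas, $\psi$ sends local minima to local minima. $\square$

The same pair of maps serves for any stronger neighborhood, since its local minima are among those of $FM_1$.

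**Theorem 2.** *For every neighborhood stronger than $FM_1$, the $p$-median local search problem is PLS-complete as soon as it lies in PLS. This covers $Swap$, $LK_1$, $LK$ and $FM$.*

## 4 The worst case of local descent

Local descent moves to a better neighbor, chosen by some pivoting rule, for as long as one exists. A PLS-reduction is *tight* [11] if each constructed instance has a set $R$ of solutions with three properties.

- (T1) $R$ contains all local minima.
- (T2) For every feasible $x$, some $S\in R$ with $\psi(S)=x$ can be found in polynomial time.
- (T3) If improving moves lead from $S\in R$ to $S'\in R$ with no intermediate solution in $R$, then $\psi(S')$ equals $\psi(S)$ or is a better neighbor of it.

**Theorem 3.** *Fix the chain length $k\ge1$. Every problem in PLS has a tight reduction to the $p$-median problem with each of the neighborhoods $Swap$, $LK_1$, $FM_1$, $LK$, $FM$.*

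*Proof.* We make three additions to the construction. None of them affects the proofs in Section 3.

First, rename the feasible solutions by appending to $x$ all the bits $x_i\oplus x_j$ with $i<j$. Say that $x$ lies *between* $x'$ and $x''$ if in every position it agrees with at least one of them. After renaming, a feasible string between two feasible strings equals one of them, so these strings form a 2-frameproof code [4]. Indeed, otherwise there are original positions $i,j$ with $x''_i=x_i\ne x'_i$ and $x'_j=x_j\ne x''_j$. Then $i\neq j$, and the bit $x_i\oplus x_j$ agrees with neither string.

Second, let every input of the circuit feed a gate that copies it. Then any flip in a correct evaluation creates a wrong gate.

Third, add $k$ *idle* variables, on which $f$ does not depend.

We describe $R$ and its moves for $b=0$. For $b=1$, exchange $u$ and $v$. Let $S_z\in R$ if $e[u]=0$, the string $x=x[u]$ is feasible, and

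$$\text{every string between $x[v]$ and $s(x)$, other than $s(x)$, costs more than $c(x)$.}\tag{3}$$

These conditions hold when $u$ and $v$ are the correct evaluations at a feasible $x$ and at $s(x)$. This gives (T2). It also gives (T1), because by Section 3 every local minimum has this form.

*Flips that do not increase $f$ stay in $R$.* A flip in $u$ makes the first block nonzero and increases $f$. A flip of an idle variable or of a gate of $v$ changes neither $u$ nor $x[v]$. A flip of an input of $v$ increases $f$ unless it moves $x[v]$ towards $s(x)$, which preserves (3).

It remains to consider a flip of $b$ with $h(v,u)\le h(u,v)$. This inequality forces $e[v]=0$ and $c(x[v])\le c(x)$, so $x[v]=s(x)$ by (3). We check (3) for the new solution. A string between $x$ and $s(s(x))$, other than $s(s(x))$, is either infeasible or equal to $x$. An infeasible string costs more than the feasible string $s(x)$. In the other case $x\ne s(s(x))$, so $x$ is not a local minimum and $c(x)>c(s(x))$. Thus the new solution is in $R$. Among these flips only that of $b$ can change $\psi$, and it replaces $x$ by $s(x)$.

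*Every better neighbor of $S_z$ is reached by such flips, of distinct variables.* A single swap is either a flip or creates an empty pair, and an empty pair makes the solution worse. This settles $Swap$, $LK_1$ and $FM_1$.

At each step of an $LK$ chain some idle variable has not yet been flipped, so a swap that leaves the cost unchanged is allowed. The chosen swap therefore does not increase the cost, and so it is a flip. It cannot reverse an earlier flip, because removed facilities are barred.

Consider a step of an $FM$ chain from a solution $S_{z'}$. By (2), the removal selects a variable $t$ with the best flip. This flip does not increase $f$, because there are idle variables. If $t$ has not been flipped before, the insertion completes the flip. Otherwise both facilities of pair $t$ are now barred. The pair then stays empty, and no solution of the chain from this step on is better than $S_z$.

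Hence every improving move from $R$ ends in $R$ and flips $b$ at most once. It either preserves $\psi$ or replaces it by $s(\psi)$. This gives (T3). $\square$

The usual consequences of tightness [11] follow directly.

**Theorem 4.** *Take any of the five neighborhoods, with $k$ fixed.*

*(a) For every $\ell$ there are an instance of size polynomial in $\ell$ and a starting solution from which local descent makes at least $2^\ell-1$ steps, under every pivoting rule.*

*(b) For every polynomial-time pivoting rule, computing the local minimum that descent reaches from a given solution is PSPACE-complete.*

*Proof.* (a) Apply Theorem 3 to the problem with solutions $0,\dots,2^\ell-1$ and cost $x$, in which the only neighbor of $x>0$ is $x-1$. Start in $R$ with $\psi=2^\ell-1$. Each step lowers $\psi$ by at most one, and the descent cannot stop before $\psi=0$.

(b) The descent can be simulated in polynomial space. For hardness, take as solutions the pairs $(C,\tau)$, where $C$ is a configuration of a deterministic polynomial-space machine and $\tau$ is a binary counter. The cost is $\tau$. For $\tau>0$ the only neighbor is $(C',\tau-1)$, where $C'$ follows $C$ and halting configurations repeat. For $\tau=0$ there is no neighbor. Apply Theorem 3, and start in $R$ at the initial configuration with $\tau$ exceeding the running time. Every descent ends at a solution from which $\psi$ reads the halting configuration. $\square$

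## 5 Conclusions

PLS-completeness of the $p$-median problem with $FM_1$ can be proved without Max-Cut or graph partitioning. By identity (2), the two greedy stages of $FM_1$ carry out steepest descent on a polynomial of degree four, and Krentel's polynomial can be used as it stands. Theorems 1 and 2 place no restriction on the chain length of $LK$ and $FM$. Our proof of tightness treats fixed $k$, and we make no claim about tightness for chains of length $n-p$.
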